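# The Sample Complexity of Shuffled Linear Regression with Discrete Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies linear regression with shuffled labels, $Y=\Pi^\natural XB^\natural+W$, when the entries of the sensing matrix $X\in\mathbb R^{n\times p}$ come from an alphabet of $q$ letters. For continuous designs, $2p$ noiseless samples are known to determine every signal. We show that for discrete designs the sample complexity depends on the arithmetic of the alphabet.

(i) If the alphabet lies in an arithmetic progression, recovering a vector signal from an i.i.d. design has a sharp minimax threshold at $n=\exp((c+o(1))p^{1/3})$, with $c$ explicit. For Rademacher entries, $c\approx2.18$.

(ii) For every other alphabet, the minimax sample complexity is $\Theta(p)$. Identifying all signals simultaneously has threshold $\max\{p,p^{4/(q-1)}\}$.

(iii) For $q$ equally spaced levels and signals of rank $r$, the sample complexity is $p\exp(\Theta(1+(p/q^{2r})^{1/3}))$. Random matrices attain this bound, and no deterministic matrix improves on it.

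The lower bounds hold at every noise level. The upper bounds are information-theoretic and concern noiseless data.

## 1 Introduction

In shuffled linear regression, also called unlabeled sensing, the correspondence between covariates and responses has been lost. In several of its main applications the covariates are discrete.

- **Record linkage.** The fields being merged are often indicators, counts or categories.
- **Data de-anonymization.** Public side information often consists of ratings or binary attributes.
- **Header-free communication.** Sensing coefficients are stored with a few bits each.

The model is
$$Y=\Pi^\natural XB^\natural+W,\tag{1}$$
where $\Pi^\natural$ is an unknown $n\times n$ permutation matrix, $X\in\mathbb R^{n\times p}$ is known, $B^\natural\in\mathbb R^{p\times m}$ is the signal, and $W$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries.

Zhang and Li (2023) analyze an efficient estimator for (1) with sub-gaussian designs and a limited fraction of displaced rows. When the stable rank of $B^\natural$ is below $\log n$, their guarantee needs log-concave entries, and their experiments with Rademacher entries show failure at small stable rank. They suggest that log-concavity cannot be dispensed with.

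One obstruction is immediate. A discrete design can produce equal labels, and equal labels cannot be told apart. But exchanging equal labels does not change the data set. The substantive question is how many samples are needed to recover the signal, and with it the correct label of every row. We answer this question for every finite alphabet.

### 1.1 Related work

For the single observation model ($m=1$), Unnikrishnan et al. (2018) prove that a design with continuous i.i.d. entries identifies all signals once $n\ge2p$. Dokmanić (2019) and Tsakiris and Peng (2019) extend this to other transformations of generic subspaces. For a fixed signal and a Gaussian design, $p+1$ noiseless samples suffice (Hsu et al., 2017). Noise thresholds for Gaussian designs are obtained by Pananjady et al. (2018), Lufkin et al. (2024) and Gong et al. (2026).

For the multiple observations model ($m>1$), Slawski et al. (2020), Zhang et al. (2022) and Zhang and Li (2023) show that a large stable rank lowers the signal-to-noise ratio needed for permutation recovery.

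Genericity arguments do not apply to a finite alphabet. To our knowledge, the sample complexity under unrestricted permutations was not previously determined for any such alphabet.

### 1.2 Contributions

- We classify all i.i.d. designs over finite alphabets. Lattice alphabets need $\exp(\Theta(p^{1/3}))$ samples, and we find the sharp minimax constant (Theorem 2). All other alphabets, such as $\{0,1,\sqrt2\}$, need $\Theta(p)$ samples (Theorem 3). Neither log-concavity nor continuity is necessary for linear sample complexity.
- We determine how quantization trades against the rank of the signal (Theorems 1 and 4). With $q$ equally spaced levels and rank $r$, linear sample complexity is possible if and only if $r\log_2q\ge\frac12\log_2p-O(1)$.

**Table 1.** Noiseless samples needed under unrestricted permutations. Only the last row allows $m>1$.

| | Design | Each fixed signal | All signals at once |
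|---|---|---|---|
| Unnikrishnan et al. (2018) | continuous | $\le 2p$ | $2p$ |
| Hsu et al. (2017) | Gaussian | $p+1$ | N/A |
| Theorem 2 | lattice alphabet | $\exp((1+o(1))(c_\xi p)^{1/3})$ | $\exp(\Theta(p^{1/3}))$ |
| Theorem 3 | non-lattice alphabet | $\Theta(p)$ | $\Theta(p\vee p^{4/(q-1)})$ |
| Theorems 1 and 4 | $q$ levels, rank $r$ | $p\,e^{\Theta(1+(p/q^{2r})^{1/3})}$ | $p\,e^{\Theta(1+(p/q^{2r})^{1/3})}$ |

### 1.3 Notations

The letters $c,C$ denote positive constants that may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when $a\lesssim b\lesssim a$. Minimum and maximum are $\wedge$ and $\vee$. Logarithms are natural, and $\log_+=0\vee\log$. Limits are taken as $p\to\infty$.

The rows of $X$ are $x_1,\dots,x_n$, and $x$ denotes a random row. The rows of $B$ are $b_1,\dots,b_p$. When $m=1$ we write $\beta$ for $B$.

### 1.4 Road map

Section 2 sets up the problem and gives a lower bound for arbitrary quantized designs. Sections 3 and 4 treat the single and multiple observations models. Section 5 concludes. Complete proofs are in the appendices.

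## 2 Problem Setting

Unless stated otherwise, the entries of $X$ are i.i.d. copies of a random variable $\xi$ whose support $\mathcal A$ has finite size $q\ge2$. We call $\xi$ *lattice* if $\mathcal A\subset a+\delta\mathbb Z$ for some $a$ and $\delta>0$. The largest such $\delta$ is the *span* of $\xi$.

Two signals *collide* if $B\ne B'$ and $XB=\Pi XB'$ for some permutation matrix $\Pi$.

### 2.1 Estimator and its design insight

All our upper bounds are attained by least squares:
$$(\widehat\Pi,\widehat B)\in\arg\min_{\Pi,B}\|Y-\Pi XB\|_F .\tag{2}$$
Suppose that $\sigma=0$ and $B^\natural$ collides with no signal. Then $\widehat B=B^\natural$ and $\widehat\Pi^{\top}Y=XB^\natural$, so every row receives its correct label.

Shuffling preserves only the histogram of the labels. If a value $u$ has probability $\mu(u)$, its count fluctuates on the scale $\sqrt{n\mu(u)}$. The histogram should therefore carry about $\Phi_n(\mu)$ nats, where
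$$\Phi_t(\mu)=\frac12\sum_u\log\big(1+t\mu(u)\big).\tag{3}$$
Our proofs compare this quantity with the logarithm of the number of signals whose labels are similarly concentrated.

### 2.2 Computational cost

For noiseless data and $X$ of full column rank, (2) can be solved with $n^{O(p)}$ trials, by assigning labels to $p$ independent rows in all possible ways. We make no claim of computational efficiency. Our lower bounds apply to all estimators.

### 2.3 Mini-max lower bounds

The first theorem allows the sensing matrix to be chosen deliberately.

**Theorem 1.** *For every $\varepsilon>0$ there is $c>0$ with the following property. Let $\Lambda=p/q^{2r}$, and suppose that $\Lambda\ge1/c$ and $n\le p\exp(c\Lambda^{1/3})$. Let $X$ be any $n\times p$ matrix whose entries lie in a set of $q$ integers from $[-q,q]$. Then, for every $\sigma\ge0$,*
$$\inf_{\widehat B}\ \sup_{B^\natural,\Pi^\natural}\ \mathbb E\|\widehat B-B^\natural\|_F^2\ge1-\varepsilon,$$
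*where $B^\natural$ ranges over $p\times r$ matrices with orthonormal columns.*

For $r=1$, the zero estimator has risk $1$. Hence no binary design with $\exp(o(p^{1/3}))$ rows allows an asymptotic improvement on ignoring the data.

We also record that exact recovery is impossible when $n<p$, since $X$ then has a kernel.

## 3 Single Observation Model

In this section $m=1$ and the law of $\xi$ is fixed. The minimax error probability for noiseless data is
$$\mathsf e(n,p)=\inf_{\widehat\beta}\ \sup_{\beta^\natural\in\mathbb R^p,\ \Pi^\natural}\ \mathbb P(\widehat\beta\ne\beta^\natural).$$

### 3.1 A warm-up example

Take Rademacher entries and $\beta\in\{\pm1\}^p$. All $2^p$ signals give the same label distribution. About $\sqrt{p\log n}$ label values occur, and each count carries $O(\log n)$ nats. Separating the signals thus requires $\sqrt p\log^{3/2}n\gtrsim p$, that is, $\log^3n\gtrsim p$.

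Now take the alphabet $\{0,1,\sqrt2\}$. A label has the form $u+\sqrt2v$ and reveals both integers $u$ and $v$. Each has spread of order $\sqrt p$, so the histogram has order $p$ cells, and the obstruction disappears.

### 3.2 The general case

For a lattice law with span $\delta$, define $\tau^2=\operatorname{Var}(\xi)/\delta^2$ and
$$\vartheta=\max_{t>0}\ t\log\sum_{k\in\mathbb Z}e^{-tk^2}\approx0.578,\qquad c_\xi=\frac{9\vartheta}{2\tau^2}.\tag{4}$$

**Theorem 2.** *Let $\xi$ be lattice, and fix $\varepsilon\in(0,1)$.*

*(i) If $\log^3n\le(1-\varepsilon)c_\xi p$, then $\mathsf e(n,p)\to1$.*

*(ii) If $\log^3n\ge(1+\varepsilon)c_\xi p$, then $\mathsf e(n,p)\to0$.*

*(iii) There is $C=C(\xi)$ such that, if $\log^3n\ge Cp$, then with probability $1-o(1)$ no two vectors of $\mathbb R^p$ collide.*

For Rademacher entries, $\tau^2=1/4$ and $c_\xi=18\vartheta\approx10.41$.

*Proof outline.* Consider integer vectors of Euclidean norm $\rho\asymp\sqrt p$. There are at most $\exp(2\rho\sqrt{\vartheta p})$ of them, and this exponent is attained when the entries follow a suitable discrete Gaussian profile. The histogram of such a vector carries about $\frac{2\sqrt2}{3}\tau\rho\log^{3/2}n$ nats. Equating the two exponents gives $c_\xi$. The main work is to prove that no other family of real signals is harder.

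**Theorem 3.** *Let $\xi$ be non-lattice, so that $q\ge3$. There is $C=C(\xi)$ such that, for $n\ge Cp$,*
$$\mathsf e(n,p)\le\frac{Cp}{n^{(q-1)/2}}+o(1),\qquad\mathbb P(\text{two vectors of }\mathbb R^p\text{ collide})\le\frac{Cp}{n^{(q-1)/4}}+o(1).$$
*Conversely, if $n=o(p^{4/(q-1)})$, then two vectors collide with probability $1-o(1)$.*

At any fixed confidence level, each signal can therefore be recovered from $O(p)$ samples. Identifying all signals at once takes $\Theta(p^2)$ samples with three letters, $\Theta(p^{4/3})$ with four, and $\Theta(p)$ with five or more.

### 3.3 Discussion of related work

Unnikrishnan et al. (2018) mention a binary design that repeats the $j$th unit vector $j$ times. It identifies signals with distinct entries. Theorem 1 shows that no binary design with polynomially many rows identifies all signals.

Gong et al. (2026) compare histograms over a net of signals, in order to detect dependence in the noisy Gaussian model. This is the closest precedent for our comparison between histogram cells and signal complexity. In their setting the noise limits the resolution of the histogram. In ours, the resolution depends on the additive structure of each signal. The rate of $\frac12\log n$ per count also appears in the permutation channel of Makur (2020).

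Balabdaoui et al. (2025) study identification from the distribution of the labels alone. With i.i.d. covariates, that distribution cannot distinguish rearrangements of $\beta$. Here they are distinguished by the sampling fluctuations that $X$ and $Y$ share.

## 4 Multiple Observations Model

We now let the alphabet and the rank vary with $p$. Let $\mathcal A_q=\{-(q-1),-(q-3),\dots,q-1\}$, so that $\mathcal A_2$ is the Rademacher alphabet. The sample complexity for signals of rank $r$ falls into three regimes.

- **Hard regime: $q^r\ll\sqrt p/\log^{3/2}p$.** It is superpolynomial in $p$.
- **Medium regime: $\sqrt p/\log^{3/2}p\lesssim q^r\ll\sqrt p$.** It is superlinear but polynomial.
- **Easy regime: $q^r\gtrsim\sqrt p$.** It is linear.

These statements follow from Theorem 1 and the matching upper bound below.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\xi$ be uniform on $\mathcal A_q$, and suppose that*
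$$n\ge p\exp\Big(C\big(1+(p/q^{2r})^{1/3}\big)\Big).$$
*Then with probability $1-o(1)$, uniformly in $q$, $r$ and $m$, no $B\in\mathbb R^{p\times m}$ of rank at least $r$ collides with any signal.*

### 4.1 Results discussion

**Precision and diversity.** The two resources enter only through $q^r$. A single observation needs $\frac12\log_2p-O(1)$ bits per design entry for linear sample complexity. A one-bit design needs rank $\frac12\log_2p-O(1)$. Both conditions are also sufficient.

**Stable rank.** The signals in Theorem 1 have stable rank $\|B\|_F^2/\|B\|_{\rm op}^2=r$. Rank is never smaller than stable rank. The same characterization therefore holds for signals of stable rank at least $r$.

**Noise.** All our estimation lower bounds persist under noise, since an estimator could add the noise itself. If the alphabet and the signal are integer-valued and $\sigma\le c/\sqrt{\log(nm)}$, rounding removes the noise with high probability. The signals used for Theorem 2(i) are integer vectors, so for integer alphabets and signals the sharp threshold survives at this noise level. For general real signals we prove no quantitative noise tolerance.

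### 4.2 Proof outline

The upper bounds require a union bound over a continuum of signals, although a single pair may collide with probability as large as $n^{-1/2}$. We proceed in three stages.

**Stage I. Collision probability.** View each sample as an edge from $B^\top x_i$ to $B'^\top x_i$. A collision means that every vertex has equal in-degree and out-degree. After Poissonization, this prescribes one independent count per vertex. The resulting bound is roughly $\exp(-c\Phi_n)$.

**Stage II. Reduction to patterns.** We record only which rows of $B$ vanish and which are equal. If there are $D$ distinct rows, then $O(D)$ samples determine a colliding representative of the pattern. This is a sample compression argument in the sense of Littlestone and Warmuth (1986).

**Stage III. Counting patterns.** We show that a pattern with a long description forces $\Phi_n$ to be large. Bounding the largest atom of the label distribution is not enough, because the exponent $1/3$ depends on the cells in its tails.

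Balancing anti-concentration against the number of structured vectors is the strategy developed for random matrix singularity (Kahn et al., 1995; Rudelson and Vershynin, 2008; Tao and Vu, 2009).

### 4.3 Discussion of related work

For general sub-gaussian designs, Zhang and Li (2023) require stable rank $\gg\log n$, a sample size exceeding $p$ by logarithmic factors, and at most $c_0n$ displaced rows. In return, their estimator is efficient and tolerates noise. Theorems 1 and 4 locate the information-theoretic boundary for quantized designs under arbitrary permutations.

The barrier is caused by heavy shuffling. If only a small constant fraction of rows may be displaced, property (E1) in Appendix A gives uniqueness at $n\ge Cp$ for every alphabet.

## 5 Concluding Remarks

The sample complexity of shuffled regression is not universal among sub-gaussian designs. It is linear for non-lattice alphabets and stretched exponential for lattice alphabets. For equally spaced levels, the single parameter $p/q^{2r}$ governs the transition between these behaviors.

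Three questions remain open: the sharp constant in Theorem 2(iii), the noise tolerance for general real signals, and the computational complexity of recovery above our thresholds.

## References

F. Balabdaoui, M. Slawski and J. Steffani. Identifiability in unlinked linear regression: some results and open problems. arXiv:2507.14986, 2025.

S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 2005.

N. G. de Bruijn, C. van Ebbenhorst Tengbergen and D. Kruyswijk. On the set of divisors of a number. *Nieuw Arch. Wiskunde* 23, 1951.

I. Dokmanić. Permutations unlabeled beyond sampling unknown. *IEEE Signal Process. Lett.* 26, 2019.

P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51, 1945.

S. Gong, Y. Wu and J. Xu. The broken-sample problem revisited II: detecting hidden linear dependencies. arXiv:2611.29186, 2026.

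G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8, 1977.

D. Hsu, K. Shi and X. Sun. Linear regression without correspondence. *NIPS*, 2017.

J. Kahn, J. Komlós and E. Szemerédi. On the probability that a random ±1-matrix is singular. *J. Amer. Math. Soc.* 8, 1995.

I. Leader and A. J. Radcliffe. Littlewood–Offord inequalities for random variables. *SIAM J. Discrete Math.* 7, 1994.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

L. Lufkin, Y. Wu and J. Xu. Sharp information-theoretic thresholds for shuffled linear regression. arXiv:2402.09693, 2024.

M. Madiman, L. Wang and J. O. Woo. Majorization and Rényi entropy inequalities via Sperner theory. *Discrete Math.* 342, 2019.

A. Makur. Coding theorems for noisy permutation channels. *IEEE Trans. Inf. Theory* 66, 2020.

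A. Pananjady, M. J. Wainwright and T. A. Courtade. Linear regression with shuffled data: statistical and computational limits of permutation recovery. *IEEE Trans. Inf. Theory* 64, 2018.

M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* 218, 2008.

A. Sárközy and E. Szemerédi. Über ein Problem von Erdős und Moser. *Acta Arith.* 11, 1965.

M. Slawski, E. Ben-David and P. Li. Two-stage approach to multivariate linear regression with sparsely mismatched data. *J. Mach. Learn. Res.* 21, 2020.

T. Tao and V. Vu. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Ann. of Math.* 169, 2009.

M. C. Tsakiris and L. Peng. Homomorphic sensing. *ICML*, 2019.

J. Unnikrishnan, S. Haghighatshoar and M. Vetterli. Unlabeled sensing with random linear measurements. *IEEE Trans. Inf. Theory* 64, 2018.

H. Zhang and P. Li. Optimal estimator for linear regression with shuffled labels. arXiv:2310.01326, 2023.

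H. Zhang, M. Slawski and P. Li. The benefits of diversity: permutation recovery in unlabeled sensing from multiple measurement vectors. *IEEE Trans. Inf. Theory* 68, 2022.

## A Notations and Main Lemmas

### A.1 Notations

We work in one of two settings.

- **(F)** The law of $\xi$ is fixed and $m=r=1$. Constants may depend on this law.
- **(U)** The law is uniform on $\mathcal A_q$, and $q,r,m$ are arbitrary. Constants are absolute.

The *lattice case* means (U), or (F) with a lattice law. Put
$$L=\log(n/p),\qquad\Lambda=p/q^{2r}.$$
In all upper bounds, $p$ and $L$ exceed sufficiently large constants.

**Spread of a distribution.** We apply (3) to any finitely supported nonnegative function $\mu$. The functional $\Phi_t$ is increasing, concave, subadditive and translation invariant, and it is at most $\frac t2\sum_u\mu(u)$. Also, $\Phi_t(\mu)/t$ is nonincreasing in $t$.

For a random vector $S$, let $\Phi_t(S)$ be the value of $\Phi_t$ at its law, and let $K(S)=1/\max_u\mathbb P(S=u)$. Adding an independent summand decreases neither quantity. Concavity of the logarithm gives
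$$\Phi_t(S)\ge\frac{K'}2\log\Big(1+\frac t{K'}\Big)\qquad\text{for }0<K'\le K(S).\tag{5}$$
Let $\mu_B$ be the law of $B^\top x$. Write $K(B)$ and $\Phi_t(B)$ for the corresponding quantities, and set
$$\Gamma(B)=\Phi_n(B)+n\log_+\big(K(B)/n\big).$$

**Patterns.** Suppose $B$ has $s$ nonzero rows, taking $D$ distinct values. Tag these values $1,\dots,D$ in order of nonincreasing multiplicity, and tag zero rows with $0$. The *pattern* of $B$ is the vector of tags $(\kappa_1,\dots,\kappa_p)$. It confines every column of $B$ to a fixed subspace of dimension $D$. Define
$$s_M=\#\{j:\kappa_j\ge M\},\qquad\ell(B)=\log\binom ps+\sum_{j:\kappa_j\ge1}\log\big(\kappa_j(\kappa_j+1)\big),$$
and define the *complexity* $\operatorname{cx}(B)=\ell(B)+D\log n$. Since $\sum_{\kappa\ge1}1/(\kappa(\kappa+1))=1$,
$$\sum_{\text{patterns}}e^{-\ell}\le p+1.\tag{6}$$

**A good event.** Let $\widehat{\mathbb P}$ be the empirical law of the rows of $X$. Let $\mathcal E$ be the event that every affine subspace $F\subset\mathbb R^p$ satisfies
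$$\big|\widehat{\mathbb P}(F)^{1/2}-\mathbb P(x\in F)^{1/2}\big|\le\epsilon_n:=C\sqrt{pL/n}.$$
A set shattered by affine subspaces is affinely independent, so their VC dimension is at most $p+1$. By Fact 3, $\mathbb P(\mathcal E)\ge1-e^{-p}$. The number $\epsilon_n$ is small when $L$ is large. On $\mathcal E$ we have two properties.

- **(E1)** If $B\ne B'$, then $B^\top x_i\ne B'^\top x_i$ for at least $\gamma n$ indices $i$, where $\gamma=(1-\max_a\mathbb P(\xi=a))/2$. In particular, $X$ is injective and colliding signals have equal rank.
- **(E2)** If $B$ and $B'$ collide, then
$$\big|\mu_B(u)^{1/2}-\mu_{B'}(u)^{1/2}\big|\le2\epsilon_n\qquad\text{for all }u.\tag{7}$$

### A.2 Main lemmas

These four lemmas are proved in Appendix E.

**Lemma 1.** *Let $\mathcal C$ be a set of pairs $B\ne B'$ such that all columns of the stacked matrices $\binom B{B'}$ lie in one subspace of $\mathbb R^{2p}$ of dimension $d$. Let $\mathcal F$ be the event that some pair in $\mathcal C$ collides.*

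*(a) For each pair, choose a total order $\succ$ on the possible labels, and put $w(u)=\mathbb P(B^\top x=u,\ B'^\top x\succ u)$. Then*
$$\mathbb P(\mathcal F)\le n^{2d+1}\exp\big(-\inf_{\mathcal C}\Phi_n(w)\big).$$

*(b) There is a constant $c_0>0$ such that*
$$\mathbb P(\mathcal E\cap\mathcal F)\le n^{2d+1}\exp\big(-c_0\inf_{\mathcal C}\{\Gamma(B)+\Gamma(B')\}\big).$$

For the next lemma, let $f(y)=(y\wedge1)(1+|\log y|)$. This function is increasing. The ratio $f(y)/\sqrt y$ is bounded and tends to zero at both $0$ and $\infty$.

**Lemma 2.** *For every $\eta>0$ there are $K_0,L_0$ such that the following holds for large $p$, whenever $L\ge L_0$ and $K(B)\ge K_0$.*

*(a) In the non-lattice case, $\operatorname{cx}(B)\le\eta\,\Gamma(B)$.*

*(b) In the lattice case, suppose that $\operatorname{rank}B\ge r$ and $\Lambda\lesssim L^3$. If $K(B)\ge\sqrt{np}$, then $\operatorname{cx}(B)\le\eta\,\Gamma(B)$. If $K(B)<\sqrt{np}$, then*
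$$\operatorname{cx}(B)\le\eta\,\Gamma(B)+Cpf(y),\qquad y=\frac{\Lambda}{L^3}\Big(\frac{\Phi_n(B)}p\Big)^2,\tag{8}$$
*and, in setting (F), every $M\ge1$ satisfies*
$$s_M\lesssim py/M+p^{-1/3}\Phi_n(B).\tag{9}$$

**Lemma 3.** *In setting (F), fix $s_0$, and call a vector sparse if it has at most $s_0$ nonzero entries. The probability that some two sparse vectors collide is $O(p/n^{(q-1)/4})$. The probability that a given sparse vector collides with some sparse vector is $O(p/n^{(q-1)/2}+n^{-1/2})$, uniformly in the given vector.*

**Lemma 4.** *In setting (F), let $\xi$ be lattice and fix $A>0$. Let $a\in\mathbb Z^p$ have entries with greatest common divisor $1$ and $\|a\|_\infty\le A$. Suppose each nonzero value of $a$ occurs at least $p/A$ times. If $\log t\asymp p^{1/3}$, then, uniformly in $a$,*
$$\Phi_t(a)=(1+o(1))\frac{2\sqrt2}3\,\tau\|a\|_2\log^{3/2}t.\tag{10}$$

We also use the bound $K(B)\gtrsim\sqrt s\vee D^{3/2}$, which is Lemma 5(a).

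### A.3 Reduction to concentrated signals

**Proposition 1.** *Assume $L\ge C$ in the non-lattice case, or $L\ge C(1+\Lambda^{1/3})$ in the lattice case, with $C$ large. There is a constant $K_1$ such that, with probability $1-o(1)$, every colliding pair with $\operatorname{rank}B\ge r$ satisfies $K(B),K(B')\le K_1$. In particular, both signals have a bounded number of nonzero rows.*

*Proof.* In (8), we have $pf(y)\lesssim\Phi_n(B)\sqrt{\Lambda/L^3}$. Hence Lemma 2 gives a constant $K_0>1$ such that $5\operatorname{cx}(B)\le c_0\Gamma(B)$ whenever $\operatorname{rank}B\ge r$ and $K(B)\ge K_0$.

On $\mathcal E$, both members of a colliding pair have the same rank. Consider the pairs with $K(B),K(B')\ge K_0$, and apply Lemma 1(b) to each pair of patterns. By (6), the probability that $\mathcal E$ holds and one of these pairs collides is at most
$$\sum n^{2D+2D'+1}e^{-5\ell-5\ell'}n^{-5D-5D'}\le(p+1)^2n^{-5}=o(1).$$
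If instead one member has $K<K_0$, then (7) shows that the other has $K\le4K_0$, provided $L$ is large enough. The last assertion follows from $K\gtrsim\sqrt s$. ∎

## B Appendix for Section 2

**Proof of Theorem 1.** We may take $\sigma=0$. Put $p'=p-r+1\ge p/2$. Let $\beta$ vanish on the first $r-1$ coordinates and have independent uniform signs elsewhere. Take
$$B^\natural=\big[e_1,\dots,e_{r-1},\ \beta/\sqrt{p'}\big],$$
and let $\Pi^\natural$ be uniform. Given its histogram, $Y$ is independent of $\beta$. So the mutual information $I$ between $\beta$ and $Y$ is at most the entropy of the histogram.

A histogram cell is specified by $r-1$ letters and the integer $u=\langle x_i,\beta\rangle$. For $j\ge0$, let shell $j$ consist of the cells with $jq\sqrt p\le|u|<(j+1)q\sqrt p$. It has at most $R=4q^r\sqrt p$ cells. By Hoeffding's inequality, its expected total count is at most $2ne^{-j^2/2}$.

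A nonnegative integer variable with mean $t$ has entropy at most $g(t)=(1+t)\log(1+t)-t\log t$. The function $g$ is concave and increasing, with $g(t)\le1+\log(1+t)$ and $g(t)\lesssim\sqrt t$. Therefore
$$I\le R\sum_{j\ge0}g\big(2ne^{-j^2/2}/R\big)\lesssim R\big(1+\log_+(n/R)\big)^{3/2}.$$
Since $R=4p/\sqrt\Lambda$, the right side is $\lesssim p\,\big(c+\Lambda^{-1/3}(1+\log\Lambda)\big)^{3/2}$. Thus $I\le\varepsilon p/4$ when $c$ is small.

Pinsker's inequality and the independence of the signs give
$$\sum_j\mathbb E\big(\mathbb E[\beta_j\mid Y]\big)^2\le2\sum_jI(\beta_j;Y)\le2I.$$
The Bayes risk for the last column is therefore at least $1-2I/p'\ge1-\varepsilon$. ∎

## C Appendix for Section 3

### C.1 Proof of Theorem 2(i)

Let $Z(t)=\sum_ke^{-tk^2}$. The function $t\log Z(t)$ is positive and tends to zero at $0$ and $\infty$, so it has a maximizer $t_*$. Let $v_*$ be the second moment of the law $e^{-t_*k^2}/Z(t_*)$. Stationarity gives $\log Z(t_*)=t_*v_*$. Hence this law has entropy $2t_*v_*=2\sqrt{\vartheta v_*}$.

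Truncate this law to a large fixed interval and round its probabilities to multiples of $1/p$. This gives a vector $a$ as in Lemma 4 with at least $e^{(1-\varepsilon/4)z}$ distinct rearrangements, where $z=2\sqrt{\vartheta p}\,\|a\|_2\asymp p$. Let $\beta^\natural$ be a uniform rearrangement of $a$, and let $\Pi^\natural$ be uniform.

All rearrangements have the same label law $\mu$, supported on $O(p)$ values. Let $\mathcal T$ be the set of histograms $(N_u)$ with $|N_u-n\mu(u)|\le p\sqrt{n\mu(u)}$ for all $u$. By Chebyshev's inequality, the observed histogram lies in $\mathcal T$ with probability $1-O(1/p)$.

Using $(1+\sqrt v)^2\le(1+1/p)(1+pv)$, the monotonicity of $\Phi_t$ in $t$, and Lemma 4,
$$\log|\mathcal T|\le\sum_u\log\big(1+2p\sqrt{n\mu(u)}\big)\le\Phi_{4p^3n}(a)+O(1)\le\big(\sqrt{1-\varepsilon}+o(1)\big)z.$$
The Bayes estimator can be taken to depend only on $X$ and the histogram. For each $X$, it is correct for at most $|\mathcal T|$ signals whose histograms lie in $\mathcal T$. Its success probability is thus at most $O(1/p)+|\mathcal T|e^{-(1-\varepsilon/4)z}=o(1)$. ∎

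### C.2 Proof of Theorem 2(ii) and (iii)

Part (iii) follows from Proposition 1 and Lemma 3. For part (ii), we may therefore assume
$$(1+\varepsilon)c_\xi p\le\log^3n\le Cp .$$
Then $L^3\asymp\Lambda\asymp p$.

Fix $\beta$. We show that it collides with some $\beta'$ with probability $o(1)$, uniformly in $\beta$. We work on $\mathcal E$, so only competitors $\beta'$ satisfying (7) need to be considered. For each pattern of $\beta'$, Lemma 1 applies with $d\le D(\beta')+1$.

**Step I. Reduction to critical competitors.** In (8), we have $y\asymp(\Phi_n(\beta')/p)^2$. By Lemma 2 and the behavior of $f(y)/\sqrt y$, there are constants $K_0>1$ and $C_0$ such that every $\beta'$ satisfies one of the following:

1. $K(\beta')<K_0$.
2. $K(\beta')\ge K_0$ and $8\operatorname{cx}(\beta')\le c_0\Gamma(\beta')$.
3. $K(\beta')<\sqrt{np}$ and $p/C_0\le\Phi_n(\beta')\le C_0p$.

In case 1, both signals have bounded support by (7), and Lemma 3 applies. Case 2 has total probability at most $(p+1)n^{-3}$, by Lemma 1(b) and (6).

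Call the competitors in case 3 *critical*. For them, (5) gives $K(\beta')\lesssim p/L\asymp p^{2/3}$, and (7) then gives $K(\beta)\lesssim p^{2/3}$. Hence $D(\beta),D(\beta')\lesssim p^{4/9}$. The factor $n^{2d+1}$ in Lemma 1 is thus $e^{o(p)}$. By Lemma 1(b), the critical competitors with any one pattern contribute at most
$$\exp\big(-c_0p/C_0+o(p)\big).\tag{11}$$

**Step II. Structure of critical competitors.** By (9), $s_M\lesssim p/M+p^{2/3}$ for all $M$. Fix a large power of two $M$. Call a nonzero value of $\beta'$ *frequent* if its tag is below $M$ and it occurs at least $p/M^2$ times.

Suppose two frequent values form a pair of height $H$, as defined in Appendix E.1. Divide their occurrences into $k=\lceil L\rceil$ groups, each containing $g=\lfloor p/(M^2k)\rfloor$ such pairs. Lemma 5(c), followed by Lemma 6 with $Q=1$ and $\lambda=L$, gives
$$C_0p\ge\Phi_n(\beta')\gtrsim\sqrt g\,(\sqrt g\wedge H)L^2\gtrsim\frac pM(\sqrt g\wedge H).$$
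Since $g\to\infty$, it follows that $H\lesssim M$.

So the restriction of $\beta'$ to its frequent coordinates is a nonzero multiple of an integer vector $a$ that satisfies Lemma 4, with $A$ depending on $M$. Call $a$ the *core* of $\beta'$. If no value is frequent, put $a=0$.

There are at most $Cp/M$ other nonzero coordinates. On these coordinates, with $M'$ ranging over powers of two,
$$\sum_j\log\big(\kappa_j(\kappa_j+1)\big)\lesssim\frac pM\log M+\sum_{M\le M'\le p}s_{M'}\lesssim\frac{p\log M}M.$$
On a given set of coordinates, at most $e^t$ tag sequences have this sum bounded by $t$. Counting also the choice of the set and the tags of the frequent values, we find that each core is compatible with at most
$$\exp(Cp\log M/M)\tag{12}$$
patterns, for large $p$. Here $C$ does not depend on $M$.

**Step III. Competitors that do not split $\beta$.** Say that $\beta'$ *splits* $\beta$ if there are $\lceil\sqrt p\rceil$ disjoint pairs $(i,j)$ with $\beta_i=\beta_j$ and $\beta'_i\ne\beta'_j$.

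If it does not, then $\beta'$ is constant on each level set of $\beta$ after $O(\sqrt p)$ coordinates are deleted. This leaves $(p+1)^{O(\sqrt p)+D(\beta)}=e^{o(p)}$ patterns. By (11), their total contribution is $o(1)$.

**Step IV. Competitors that split $\beta$.** Write $U=\langle x,\beta\rangle$ and $V=\langle x,\beta'\rangle$. Condition on the unordered letters in each splitting pair and on all other coordinates. This determines $U$.

Let $\mathcal G$ be the event that at least $c\sqrt p$ of the pairs contain unequal letters. Then $\mathbb P(\mathcal G^c)\le e^{-c\sqrt p}\le1/n$. On $\mathcal G$, Fact 1 bounds the conditional atoms of $V$ by $Cp^{-1/4}$.

Order the possible labels by independent uniform marks in $[0,1]$. Fix $u$, and suppose its mark is at most $1-p^{-1/16}$. As a function of the other marks, $\mathbb P(V\succ u\mid U=u,\mathcal G)$ has mean $\gtrsim p^{-1/16}$ and variance $\lesssim p^{-1/4}$. By Chebyshev's inequality,
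$$w(u)\ge\mathbb P(U=u,\mathcal G)/p$$
with probability $1-o(1)$ over all the marks, uniformly in $u$. Averaging over the marks and using subadditivity, we obtain an order with
$$\Phi_n(w)\ge(1-o(1))\Phi_{n/p}(\beta)-1.$$

We next replace $\beta$ by the core of $\beta'$. Since $n\epsilon_n^2\lesssim p^{4/3}$, (7) gives $\mu_\beta(u)\ge\mu_{\beta'}(u)/4$ whenever $n\mu_{\beta'}(u)\ge p^2$. Let $\omega$ be the total mass of the remaining atoms of $\mu_{\beta'}$. They contribute at least $n\omega/p^2$ to $\Phi_n(\beta')\le C_0p$. So they contribute at most $n\omega/p^4\le1$ to $\Phi_{n/p^4}(\beta')$. Hence
$$\Phi_{n/p}(\beta)\ge\Phi_{n/p^4}(\beta')-1\ge\Phi_{n/p^4}(a)-1.$$
By Lemma 4 and the definition of $c_\xi$,
$$\Phi_n(w)\ge(1+\varepsilon/3)z,\qquad z=2\sqrt{\vartheta p}\,\|a\|_2.\tag{13}$$
This also holds trivially when $a=0$.

**Step V. Union bound.** For every $t>0$, the number of $a\in\mathbb Z^p$ with $\|a\|_2^2=v$ is at most $e^{tv}Z(t)^p\le e^{tv+\vartheta p/t}$. Optimizing over $t$ gives the bound $e^z$.

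By (11), (12), (13) and Lemma 1(a), the splitting competitors whose cores have squared norm $v$ contribute at most
$$\exp\Big(z+\frac{Cp\log M}M+o(p)-\max\Big\{\big(1+\tfrac\varepsilon3\big)z,\ \frac{c_0p}{C_0}\Big\}\Big)\le\exp\Big(-\frac{\varepsilon c_0p}{4C_0}+\frac{Cp\log M}M+o(p)\Big).$$
Choose $M$ large and sum over the $O(p)$ possible values of $v$. ∎

### C.3 Proof of Theorem 3

Both upper bounds follow from Proposition 1 and Lemma 3.

For the converse, consider the vector of letter counts in a column of $X$. With probability at least $1/2$, it lies in a fixed set of $O(n^{(q-1)/2})=o(p^2)$ points. With probability $1-o(1)$, at least $p/3$ columns fall in this set. By the birthday bound, two of them, say $i$ and $j$, have identical counts with probability $1-o(1)$. Then $e_i$ and $e_j$ collide. ∎

## D Appendix for Section 4

**Proof of Theorem 4.** A signal of rank at least $r$ has $r$ independent rows, so $K(B)\ge q^r$. If $q^r>K_1$, Proposition 1 excludes all collisions.

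Otherwise, $q$ is bounded and $\Lambda\gtrsim p$, so $n\ge\exp(cp^{1/3})$. By Proposition 1, only pairs with boundedly many nonzero rows remain. Any column in which such a pair differs gives two colliding sparse vectors. By Lemma 3, applied to finitely many laws, this has probability $o(1)$. ∎

## E Supporting Lemmas

### E.1 Anti-concentration

**Fair bits.** Fix two letters $a_0\ne a_1$, and put $\delta=a_1-a_0$. We can sample $\xi$ so that, with constant probability decided by an independent coin, it equals $a_0$ plus $\delta$ times a fair bit. In setting (U), pairing adjacent letters produces a fair bit with step $2$ with probability at least $2/3$.

In the non-lattice case, there is a letter $a_2$ for which $\theta=(a_2-a_0)/\delta$ is irrational. We then use two kinds of fair bits, with steps $\delta$ and $\theta\delta$. In every case, $g$ independent entries contain at least $cg$ fair bits of each kind, except with probability $Ce^{-cg}$.

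The *height* of a tuple of vectors is the smallest sup-norm of a nonzero integer relation among them. It is infinite if there is no such relation.

**Lemma 5.**

*(a) In both settings, $K(B)\gtrsim\sqrt s\vee D^{3/2}$.*

*(b) In setting (U), let $d\in\{2,3\}$. If $B$ has $g$ disjoint linearly independent $d$-tuples of rows, then $K(B)\gtrsim(q\sqrt g)^d$.*

*(c) In the lattice case, if $B$ has $g$ disjoint pairs of nonzero rows of height at least $H$, then $K(B)\gtrsim q\sqrt g\,(q\sqrt g\wedge H)$. Consequently, $K(B)\gtrsim qD$.*

*(d) In the non-lattice case, suppose there are $g$ disjoint pairs $(i,j)$ of nonzero coordinates for which $(\beta_i,\theta\beta_i,\beta_j)$ has height at least $H$. Then $K(\beta)\gtrsim g(\sqrt g\wedge H)$.*

*Proof.* For (a), project the rows generically onto a line, condition on everything except the fair bits, and apply Fact 1.

The other parts use two observations. The first is a Fourier argument in the style of Halász (1977). Let $Z_1,\dots,Z_g$ be independent and finitely supported. Their values generate a group isomorphic to some $\mathbb Z^k$. Let $\phi_i$ be their characteristic functions on the dual torus. For $g\ge2$ and $h=\lfloor g/2\rfloor$, Hölder's inequality and Parseval's identity give
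$$\frac1{K(\sum_iZ_i)}\le\int\prod_{i\le2h}|\phi_i|\le\max_i\int|\phi_i|^{2h}\le\max_i\frac1{K(Z_i^{*h})}.$$
Here $Z_i^{*h}$ is a sum of $h$ independent copies of $Z_i$. For $g=1$, the outer inequality holds with $h=1$. It therefore suffices to treat $h\asymp g$ copies of one tuple.

For the second observation, let $N_1,\dots,N_d$ be independent unimodal integer variables with atoms at most $\rho$. Let $(v_1,\dots,v_d)$ have rational rank at least $d-1$ and height at least $H$. Then
$$\mathbb P\Big(\sum_iN_iv_i=u\Big)\le\rho^{d-1}(\rho+1/H).\tag{14}$$
If there is no relation, the equation has at most one solution. Otherwise its solutions differ by multiples of one relation $w$, and we may assume $|w_d|\ge H$. Then $N_d$ lies in one residue class modulo $w_d$ and determines the other coordinates. By unimodality, the masses of two residue classes differ by at most $\rho$. Each class thus has mass at most $\rho+1/H$, which proves (14).

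In setting (U), Fact 4 lets us apply (14) with $\rho\lesssim1/(q\sqrt g)$. In setting (F), we condition on everything except the fair bits and apply (14) to binomial variables, with $\rho\lesssim1/\sqrt g$. The exceptional probability $Ce^{-cg}$ is absorbed. This proves (b), (d) and the first part of (c).

Finally, a nonzero row forms a pair of height at most $H$ with at most $(2H+1)^2$ values. For large $D$, greedy selection with $H=\lfloor c\sqrt D\rfloor$ yields $\gtrsim D$ disjoint pairs of height above $H$. Hence $K(B)\gtrsim qD$. For bounded $D\ge1$, a single row gives $K(B)\gtrsim q$. ∎

The next lemma captures the contribution of the tails. Its comparison with uniform variables is a known Sperner-type argument; see Leader and Radcliffe (1994) and Madiman et al. (2019).

**Lemma 6.** *Let $S=S_1+\dots+S_k+S'$ have independent, finitely supported summands in $\mathbb R^m$. Suppose each $S_i$ takes values in a subgroup $G$ and has $K(S_i)\ge R\ge2$. Suppose $S'$ gives mass at most $1/Q$ to every coset of $G$. Then $K(S)\gtrsim QR\sqrt k$, and*
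$$\Phi_n(S)\gtrsim QR\lambda\sqrt{k(k\wedge\lambda)}\qquad\text{whenever }\ C\le\lambda\le\log\frac n{QR\sqrt k}.$$

*Proof.* We may assume that $R$ is an integer. Put $S_0=S_1+\dots+S_k$. Let $T$ be the centered sum of $k$ independent uniform variables on $\{1,\dots,R\}$.

Each $S_i$ is a mixture of uniform laws on sets of size $R$. Fix such sets and sort each lexicographically. The sum is strictly increasing along every chain of $\{1,\dots,R\}^k$. Hence any $j$ values of the sum account for at most $j$ points of each chain in Fact 2. The $j$ middle levels attain this bound on every chain, or exhaust the chain. So the law of $T$ majorizes that of $S_0$. It follows that $K(S_0)\ge K(T)\gtrsim R\sqrt k$ and $\Phi_t(S_0)\ge\Phi_t(T)$.

On a coset of mass $\omega\le1/Q$, the law of $S$ is $\omega$ times a mixture of translates of the law of $S_0$. This gives $K(S)\ge QK(S_0)$. The coset also contributes at least $\Phi_{n\omega}(S_0)\ge Q\omega\,\Phi_{n/Q}(S_0)$ to $\Phi_n(S)$. Summing over cosets,
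$$\Phi_n(S)\ge Q\,\Phi_{n/Q}(T).$$

Divide the summands of $T$ into $k\wedge\lfloor c\lambda\rfloor$ nearly equal blocks. By symmetry and the Paley–Zygmund inequality, each centered block exceeds half its standard deviation with constant probability. For small $c$, this gives
$$\mathbb P(T\ge u_0)\ge e^{-\lambda/4}\qquad\text{for some }u_0\asymp R\sqrt{k(k\wedge\lambda)}.$$
Hoeffding's inequality gives $\mathbb P(T\ge R\sqrt{k\lambda})\le e^{-2\lambda}$. So some atom at or beyond $u_0$ has mass at least $e^{-\lambda/2}/(R\sqrt k)$. By symmetry and unimodality, at least $2u_0$ atoms have this much mass. Each contributes at least $\lambda/4$ to $\Phi_{n/Q}(T)$. ∎

### E.2 Proof of Lemma 1

A collision with permutation $\pi$ imposes the $n$ linear equations $\langle x_i,\beta\rangle=\langle x_{\pi(i)},\beta'\rangle$ on every column pair $(\beta,\beta')$. On a subspace of dimension $d$, some $d$ of these equations imply the rest.

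Take a union bound over the $n^{2d}$ choices of their index pairs. For each choice, reveal the rows involved. Then use a fixed rule to select a pair in $\mathcal C$ that satisfies the $d$ equations, if there is one. For the correct choice, the selected pair collides. The remaining $N\ge n-4p\ge n/2$ rows are independent of the selection.

It thus suffices to bound the conditional collision probability of one fixed pair. Write $U=B^\top x$ and $V=B'^\top x$.

**Part (a).** Replace $N$ by a Poisson variable of mean $N$. This costs a factor at most $e\sqrt N\le n$. The numbers of edges $(U,V)=(u,v)$ are now independent Poisson variables. A collision prescribes the difference between out-degree and in-degree at every vertex.

Condition on all edges with $v\preceq u$, and visit the vertices in increasing order. When we reach $u$, every edge into $u$ has been exposed. The number of edges from $u$ to larger vertices is therefore prescribed. This number is a fresh Poisson variable of mean $Nw(u)$.

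By Fourier inversion, the atoms of a Poisson variable of mean $\lambda$ are at most
$$\frac1{2\pi}\int_{-\pi}^\pi e^{-\lambda(1-\cos t)}\,dt\le\frac1{2\pi}\int_{-\pi}^\pi\frac{dt}{1+\lambda(1-\cos t)}=(1+2\lambda)^{-1/2}.$$
Multiplying over $u$ proves (a).

**Part (b).** Let $\nu(u)=\mathbb P(U=u,\ V\ne u)$. The functions $w$ for an order and its reverse sum to $\nu$. So one of them has $\Phi_n(w)\ge\Phi_n(\nu)/2$.

Choose $j$ with $b_j\ne b'_j$. Replace the $j$th letter of $x$ by its cyclic successor in the sorted alphabet. This injection maps $\{U=V\}$ into $\{U\ne V\}$. It changes probabilities by a bounded factor, and it shifts $U$ by one of boundedly many vectors (at most two in setting (U)). Hence $\mu_B$ is dominated by a bounded sum of translates of $\nu$, and $\Phi_n(\nu)\gtrsim\Phi_n(B)$. The conditional collision probability is therefore at most $ne^{-c\Phi_n(B)}$.

We need a second bound when $K(B)>n$. On $\mathcal E$, at least $\gamma n/2$ unrevealed rows have $U_i\ne V_i$. In a collision, each of these has $U_i=V_j$ for some $j\ne i$. Expose the unrevealed rows in increasing or in decreasing order of index. In one of the two directions, at least $\gamma n/4$ of them match a previously exposed $V_j$. Each such match has conditional probability at most $n/K(B)$. This gives the bound
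$$2^{n+1}\big(n/K(B)\big)^{\gamma n/4}.$$

Fix a large constant $C_1$. If $K(B)\le C_1n$, then $\Gamma(B)\lesssim\Phi_n(B)$ by (5), and we use the first bound. Otherwise $\Gamma(B)\le2n\log(K(B)/n)$, and we use the second. In both cases the probability is at most $ne^{-c\Gamma(B)}$. The same argument applies to $B'$, which proves (b). ∎

### E.3 Proof of Lemma 2

Write $K=K(B)$, $\Phi=\Phi_n(B)$ and $\Gamma=\Gamma(B)$. Call a quantity *negligible* if its ratio to $\Gamma$ can be made arbitrarily small by taking $K_0$, $L_0$ and $p$ large.

**Step I. Preliminary bounds.** The quantity $(p\wedge K^{2/3})\log n$ is negligible. Indeed, by (5) and the definition of $\Gamma$:

- if $K\le\sqrt n$, then $\Gamma\ge\frac14K\log n$;
- if $\sqrt n<K\le n^{6/5}$, then $\Gamma\ge\frac13(K\wedge n)$;
- if $K>n^{6/5}$, then $\Gamma\ge\frac15n\log n$.

By Lemma 5(a), $D\log n$ is therefore negligible, and it remains to bound $\ell(B)$.

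If $K\ge\sqrt{np}$, then $p\log(K/p)$ is also negligible, because
$$p\log(K/p)\le pL+p\log_+(K/n),\qquad\Gamma\ge\tfrac13pe^{L/2}+n\log_+(K/n).$$
If $K<\sqrt{np}$, then (5) gives
$$\Phi\ge KL/4.\tag{15}$$
Finally, with $M$ ranging over the powers of two up to $p$,
$$\ell(B)\le s\log(ep/s)+C\sum_Ms_M.\tag{16}$$
We also use $\sum_M(1\wedge y/M)\lesssim f(y)$.

**Step II. The non-lattice case.** Given $M$, let $H$ be the largest integer with $(2H+1)^3<M$, taking $H=0$ if $M=1$. Choose a maximal family of disjoint pairs $(i,j)$ of nonzero coordinates such that $(\beta_i,\theta\beta_i,\beta_j)$ has height above $H$. Let $g$ be its size.

Suppose a nonzero coordinate $i$ is unused. Every other unused nonzero value $\beta_j$ satisfies a relation of height at most $H$ with $\beta_i$ and $\theta\beta_i$. Its own coefficient in that relation is nonzero, since $\theta$ is irrational. So there are fewer than $M$ such values. Tags are ordered by multiplicity, and hence $s_M\le2g+1$. Lemma 5(d) now gives
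$$s_M\lesssim K/M^{1/3}+K^{2/3}.\tag{17}$$

If $K\ge\sqrt{np}$, then (16), (17) and $s_M\le p$ give
$$\ell(B)\lesssim p\log(K/p)+(p\wedge K^{2/3})\log p,$$
which is negligible.

If $K<\sqrt{np}$, then $\sum_Ms_M\lesssim K+(p\wedge K^{2/3})\log p$, which is negligible by (15). It remains to treat $s\log(ep/s)$. Fix a large constant $A$. If $K\ge As$, then (5) gives $\Phi\ge\frac A2s\log(ep/s)$ once $n\ge eAp$.

Suppose instead that $K<As$. Then $s>K_0/A$ is large, and (17) gives $s_M\le s/2$ for some $M=M(A)$. Some value $b$ therefore occurs at least $s/(2M)$ times. With probability at least $1/2$, its coordinates contain $k=\lceil cs/M\rceil$ fair bits of each kind. Condition on everything else, and apply Lemma 6 with
$$G=\delta b\mathbb Z,\qquad R=2,\qquad Q=\sqrt k,\qquad\lambda=\log\frac n{2s}.$$
The bits with step $\theta\delta b$ form $S'$. By concavity,
$$\Phi\gtrsim\frac{\sqrt{k\wedge(L-1)}}M\ s\log(ep/s).$$
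The prefactor becomes arbitrarily large with $K_0$ and $L_0$. This proves (a).

**Step III. The lattice case: reduction to a line.** Remove linearly independent triples of rows for as long as possible, and then remove linearly independent pairs. Let $g_3$ and $g_2$ be the numbers removed. Let $B^\circ$ be $B$ with these rows set to zero. Its rows lie on a line $G$. In setting (F), $B^\circ=B$.

Lemma 5(b) gives $g_3\lesssim K^{2/3}$. The removed pairs all lie in one plane, and at least $r-2$ rows of $B$ are independent modulo that plane. Hence Lemma 5(b) also gives $g_2\lesssim K/q^r$.

Ordering tags by multiplicity minimizes the sum in the definition of $\ell$. Therefore
$$\ell(B)\le\ell(B^\circ)+C(g_2+g_3)\log p.$$
The term $g_3\log p$ is negligible by Step I. From now on, $s$ and $s_M$ refer to $B^\circ$.

Let $D_t$ be the number of nonzero values of $B^\circ$ with multiplicity at least $t$. Then $s_M=\sum_t(D_t-M+1)_+$. If $s_M>0$, the rows of $B^\circ$ thus contain $k=\lceil s_M/M\rceil$ disjoint groups, each with $M$ distinct nonzero values. By Lemma 5(c), each group has $K\gtrsim qM$.

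Apply Lemma 6 with $R\asymp qM$ and $Q=q^{r-1}$. This choice of $Q$ is valid because $r-1$ rows of $B$ are independent modulo $G$. The first conclusion of Lemma 6 gives
$$s_M\lesssim\frac{K^2}{q^{2r}M}.\tag{18}$$
If $K<\sqrt{np}$, it also shows that $\lambda=L/3$ is admissible. The second conclusion then gives $\Phi\gtrsim q^rML\sqrt{k(k\wedge L)}$. Considering $k\ge L$ and $k<L$ separately, we obtain
$$s_M\lesssim\frac{\Phi^2}{q^{2r}L^3M}+\frac\Phi{q^rL}.\tag{19}$$

Lemma 6 requires $R\ge2$, which may fail when $qM$ is bounded. In that situation, we use blocks of a large constant number of nonzero rows in place of the groups, and apply Lemma 5(a). If no such block exists, then $s_M$ is bounded, and (18) and (19) follow from $K\gtrsim q^r$ and (15).

**Step IV. The lattice case: conclusion.** Suppose first that $K\ge\sqrt{np}$. Then $\Lambda\lesssim L^3\lesssim K/p$. By (16) and (18),
$$\ell(B^\circ)\lesssim p+pf(\Lambda K^2/p^2)\lesssim p\log(K/p).$$
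Also $g_2\lesssim p\wedge\sqrt p\,(K/p)^2$. Treating $K/p\le p^{1/5}$ and $K/p>p^{1/5}$ separately gives $g_2\log p\lesssim p\log(K/p)$. Both terms are negligible.

Now suppose that $K<\sqrt{np}$. The assumption $\Lambda\lesssim L^3$ implies $q^rL\gtrsim p^{1/3}$. So (19) becomes
$$s_M\lesssim py/M+p^{-1/3}\Phi,$$
which proves (9). By (15), we also have $g_2\lesssim p^{-1/3}\Phi$. Substituting into (16) gives
$$\ell(B^\circ)+g_2\log p\lesssim pf(y)+p^{-1/3}\Phi\log p.$$
The last term is negligible, and (8) follows. ∎

### E.4 Proof of Lemma 3

Let $\beta\ne\beta'$ have supports $S$ and $S'$, and put $J=S\cup S'$. Whether they collide depends only on $X$ and on which pairs $(x,x')\in\mathcal A^J\times\mathcal A^J$ satisfy $\langle x,\beta\rangle=\langle x',\beta'\rangle$. Up to relabeling $J$, there are boundedly many possibilities for this relation and the supports. Fix one representative of each.

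Consider the functions $F_k(x)=\langle x,\beta\rangle^k-\langle x,\beta'\rangle^k$. Every function on $\mathcal A^J$ has a unique polynomial representation of degree at most $q-1$ in each variable. Reducing a higher power lowers the total degree. Hence the degree-$k$ part of the representation of $F_k$ is
$$\sum_{|\alpha|=k,\ \alpha_j\le q-1}\binom k\alpha(\beta^\alpha-\beta'^\alpha)x^\alpha.$$
Call $k$ *active* if this part is nonzero, and let $d$ be the number of active $k$. The active functions are linearly independent modulo constants.

A collision forces $\sum_iF_k(x_i)=0$ for every active $k$. The random vector $(F_k(x))_{k\text{ active}}$ has $d$ linearly independent differences of atoms. Extracting fair bits in these directions shows that the collision probability is $O(n^{-d/2})$.

If some $j$ lies in $S'\setminus S$, then every $1\le k\le(q-1)|S'|$ is active. To see this, choose $\alpha$ supported in $S'$ with $\alpha_j\ge1$. The same statement holds with the supports exchanged.

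If $S=S'$, choose $j$ with $\beta_j\ne\beta'_j$. For $0\le k<(q-1)|J|$, take $\alpha$ as above with $|\alpha|=k$ and $\alpha_j\le q-2$. Comparing $\alpha$ with $\alpha+e_j$ shows that $k$ or $k+1$ is active.

In all cases, $d\ge(q-1)|J|/2$. Summing over $J$ bounds the first probability by
$$C\sum_{j=1}^{2s_0}\big(p/n^{(q-1)/4}\big)^j.$$
For fixed $\beta$, there are $O(p^j)$ possibilities with $|S'\setminus S|=j$. Each has $d\ge1\vee j(q-1)$. The second probability is therefore at most
$$Cn^{-1/2}+C\sum_{j=1}^{s_0}\big(p/n^{(q-1)/2}\big)^j.$$
These imply the stated bounds when the ratios are at most $1$. Otherwise the stated bounds are trivial. ∎

### E.5 Proof of Lemma 4

Center $\xi$ and scale it to have span $1$. Then $\langle x,a\rangle$ lies in a coset of $\mathbb Z$ and has variance $\Sigma^2=\tau^2\|a\|_2^2\asymp p$. We claim that, for $u$ in this coset with $|u|\le C'p^{2/3}$,
$$\log\mu_a(u)=-\frac{u^2}{2\Sigma^2}+O(\log p).\tag{20}$$

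Put $\lambda=u/\Sigma^2=O(p^{-1/3})$. The logarithmic moment generating function at $\lambda$ is $\Sigma^2\lambda^2/2+O(1)$. Chernoff's bound gives the upper estimate in (20). For large $C'$, it also shows that the total mass outside the stated range is at most $1/t$.

For the lower estimate, let $p_k$ be the multiplicity of the nonzero value $k$ in $a$. For $\alpha\in\mathcal A$, define
$$N_{k,\alpha}=p_k\,\mathbb P(\xi=\alpha)(1+\lambda k\alpha).$$
These numbers are of order $p$. They satisfy $\sum_\alpha N_{k,\alpha}=p_k$ and $\sum_{k,\alpha}k\alpha N_{k,\alpha}=u$.

Round them to integers while preserving each total $p_k$. This changes the second sum by a bounded integer. The numbers $k(\alpha-\alpha')$ generate $\mathbb Z$, so boundedly many changes of letters restore the sum $u$.

By Stirling's formula, the resulting counts have probability at least $p^{-C}e^{-\Delta}$, where $\Delta$ is the sum over $k$ of $p_k$ times the relative entropy of the counts with respect to the law of $\xi$. Taylor expansion gives $\Delta=\Sigma^2\lambda^2/2+O(1)$. This proves (20).

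Summing over $u$,
$$\Phi_t(a)=\frac12\int_{\mathbb R}\Big(\log t-\frac{u^2}{2\Sigma^2}\Big)_+du+O(p^{2/3}\log p)=\frac{2\sqrt2}3\,\Sigma\log^{3/2}t+o(p).$$
The main term has order $p$, so (10) follows. ∎

## F Useful Facts

**Fact 1** (Erdős, 1945; Sárközy and Szemerédi, 1965). Let $v_1,\dots,v_k$ be nonzero reals, and let $\epsilon_i$ be independent fair bits. The atoms of $\sum_i\epsilon_iv_i$ are at most $k^{-1/2}$. If the $v_i$ are distinct, the atoms are at most $Ck^{-3/2}$.

**Fact 2** (de Bruijn et al., 1951). The set $\{1,\dots,R\}^k$, with the coordinatewise order, can be partitioned into chains with the following property. Along each chain, the coordinate sums form an interval of integers that is symmetric about $k(R+1)/2$.

**Fact 3** (Vapnik–Chervonenkis relative deviations; see Boucheron et al., 2005, Section 5.1). Consider a class of sets of VC dimension at most $d\le n$, and let $\widehat{\mathbb P}$ be the empirical law of $n$ independent samples from $\mathbb P$. With probability at least $1-e^{-d}$, every set $F$ in the class satisfies
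$$\big|\widehat{\mathbb P}(F)^{1/2}-\mathbb P(F)^{1/2}\big|\le C\sqrt{d\log(en/d)/n}.$$

**Fact 4.** The sum of $k$ independent uniform variables on $R\ge2$ consecutive integers is symmetric and log-concave, with variance $k(R^2-1)/12$. In particular, it is unimodal and its atoms are at most $C/(R\sqrt k)$.
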